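\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\U{\mathscr{U}}
\def\I{\mathcal{I}}
\def\g{\gamma}
\def\a{\alpha}
\def\l{\lambda}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Selection of Multipliers by Exponential Penalization\\ for a Sweeping Process with Nonsmooth Sweeping Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential penalization of a controlled sweeping process over $C=\{\psi_1\le0,\dots,\psi_r\le0\}$ produces $r$ approximate multipliers $\g e^{\g\psi_i(x_\g)}$. We determine their limit when the active gradients may be linearly dependent, so that the process itself has many multipliers. For every measurable control, they approach in $L^p$ the multipliers of largest total mass. They converge to the one of largest entropy among these as $\g\to\infty$ outside a union of blocks $[2^j,2^{j+1})$, $j\in E$, where $\sum_{j\in E}1/j<\infty$. This condition is exact: every such $E$ is exceptional for some pair of smooth, strongly convex constraints in $\R^3$. There are no exceptional parameters under constant rank, or for analytic constraints along a subanalytic motion. The main tool is a sharp summable form of the known error estimate for the trajectories.

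\medskip\noindent\textbf{Keywords} Controlled sweeping process $\cdot$ Exponential penalization $\cdot$ Nonunique multipliers $\cdot$ Entropy

\noindent\textbf{Mathematics Subject Classification} 34A60 $\cdot$ 49M30 $\cdot$ 65K10
\end{abstract}

\section{Introduction}

A \emph{sweeping process} is a differential inclusion in which a normal cone keeps the state inside a prescribed set $C$. The model is due to Moreau \cite{moreau}. When $C$ is given by inequalities $\psi_i\le0$, $i=1,\dots,r$, the normal vector is a nonnegative combination of the active gradients. The coefficients are the \emph{multipliers} of the process. They represent contact forces in mechanical models, and they appear in the adjoint equation of the maximum principle.

De Pinho, Ferreira and Smirnov \cite{pinho} replaced the normal cone by an exponential penalty term. This technique has led to maximum principles for smooth sets \cite{pinho,ZNS} and for nonsmooth sets \cite{pinhoNS,NZpmp,CZ}. It also underlies the numerical method of \cite{pinhonum,NZsmooth}, which Nour and Zeidan \cite{NZ} extended to $r>1$ and Nour \cite{nour} extended to moving sets. Along with a trajectory $x_\g$, that method computes the functions
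\[
\xi^i_\g=\g e^{\g\psi_i(x_\g)},\qquad i=1,\dots,r.
\]
The active gradients are assumed in \cite{NZ} to be only \emph{positively} linearly independent. The multipliers of the limit process then form a polytope at each time, as happens whenever a load can be shared among contacts in several ways.

In this paper we ask \emph{which point of this polytope the method computes}. To our knowledge the question has not been considered. For $r>1$, the functions $\xi_\g^i$ have been treated by passing to weak limits along subsequences, and the maximum principles of \cite{NZpmp,CZ} assume a diagonal dominance condition that makes the multiplier unique.

The closest results concern static problems. In linear and convex programming, the dual path of the exponential penalty converges to the optimal multiplier of largest entropy; see Cominetti and San Mart\'in \cite{CSM}, and also \cite{ACH,ACC}. This is an instance of viscosity selection \cite{attouch}. It is also known that central paths of smooth convex programs can behave badly \cite{GGK}. Our answer differs from the static entropy rule because of the factor $\g$ in front of the exponential, which is what keeps $x_\g$ inside $C$. The method first maximizes the \emph{total mass} of the multiplier, and only then its \emph{entropy}. The first selection always takes place. The second can fail, but only on a sparse set of penalty parameters, and we characterize the sets on which it can fail.

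The difficulty is visible in the identity $\ln\xi^i_\g=\ln\g+\g\psi_i(x_\g)$. The term $\ln\g$ decides the mass, and terms of order one decide the entropy. Linearizing $\psi_i$ along the sweeping trajectory $x$ leaves a remainder of size $\g\|x_\g-x\|^2$. The estimate of \cite[Proposition 4.2]{NZ} bounds this remainder by $O(\ln\g)$, which is insufficient for either selection. We show that the ratios $\g\|x_\g(t)-x(t)\|^2/\ln\g$ are not merely bounded but \emph{summable} over the dyadic blocks $[2^j,2^{j+1})$. Since $\ln\g$ is of order $j$ on such a block, this leads to the condition $\sum_{j\in E}1/j<\infty$. The proof compares the penalized systems with one another. Using monotonicity in a parameter to obtain estimates for most of its values is in the spirit of Struwe's trick \cite{struwe}.

The paper is arranged as follows. Section \ref{s2} fixes the notation and states the problem. Section \ref{s3} contains the hypotheses and preparatory results. In Section \ref{s4} we prove the summable estimate and a criterion for selection. These give the main results, Theorems \ref{th1} and \ref{th2}, in Section \ref{s5}. Section \ref{s6} contains two examples, the second of which proves sharpness. Some concluding remarks end the paper.

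\section{Basic Notations and Definitions, and Statement of the Problem}\label{s2}

\subsection{Basic Notations and Definitions}

We write $\|\cdot\|$ and $\<\cdot,\cdot\>$ for the Euclidean norm and inner product, $\bar B$ for the closed unit ball, and $\|\cdot\|_p$ for the norm of $L^p([0,T])$. Throughout, $p\in[1,\infty)$ is arbitrary. A function is $\mathcal C^{1,1}$ if its gradient exists and is locally Lipschitz. We put
\[
\a_\g:=\frac{\ln\g}{\g},\qquad \Gamma_j:=[2^j,2^{j+1}),\qquad \Gamma_E:=\bigcup_{j\in E}\Gamma_j\quad(E\subset\N).
\]
A set $E$ of positive integers is called \emph{thin} if $\sum_{j\in E}1/j<\infty$.

The \emph{mass} of $\l\in\R^r$ and the \emph{entropy} of $\l\in\R^r_+$ are
\[
m(\l):=\sum_{i=1}^r\l_i,\qquad S(\l):=\sum_{i=1}^r\l_i(1-\ln\l_i),\qquad\text{where }0\ln0:=0.
\]
The function $S$ is continuous and strictly concave. If $\xi,\l\in\R^r_+$ and $\l_i=0$ whenever $\xi_i=0$, concavity gives
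\begin{equation}\label{conc}
\sum_{i:\,\xi_i>0}(\l_i-\xi_i)\ln\xi_i\le S(\xi)-S(\l).
\end{equation}

Given $\psi_1,\dots,\psi_r\colon\R^n\to\R$, let $C:=\{y:\psi_i(y)\le0\text{ for all }i\}$. We denote by $N_C$ its Clarke normal cone, and we set $\I_c:=\{i:\psi_i(c)=0\}$. The \emph{constant rank condition} \cite{janin} holds at $c\in C$ if, for each $J\subset\I_c$, the rank of $\{\nabla\psi_i(y)\}_{i\in J}$ is constant for $y$ near $c$. It holds if the active gradients are linearly independent, or if the $\psi_i$ are affine.

\subsection{Statement of the Problem}

Fix $T>0$, $x_0\in C$, a control set $U$ in a Euclidean space, and a map $f\colon\R^n\times U\to\R^n$. Let $\U$ be the set of measurable maps $[0,T]\to U$. For $u\in\U$, we denote by $x$ the solution of
\[
(D)\qquad \dot x(t)\in f(x(t),u(t))-N_C(x(t))\ \text{ a.e.},\qquad x(0)=x_0,
\]
and by $x_\g$ the solution of
\[
(D_\g)\qquad \dot x_\g(t)=f(x_\g(t),u(t))-\sum_{i=1}^r\g e^{\g\psi_i(x_\g(t))}\nabla\psi_i(x_\g(t))\ \text{ a.e.},\qquad x_\g(0)=x_0^\g.
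\]
The vector of \emph{penalty multipliers} is $\xi_\g:=(\xi^1_\g,\dots,\xi^r_\g)$. Its components satisfy
\begin{equation}\label{log}
\psi_i(x_\g)=\frac{\ln\xi^i_\g}{\g}-\a_\g .
\end{equation}
Its mass is $m(\xi_\g)=\g e^{\g\psi_\g(x_\g)}$, where $\psi_\g:=\g^{-1}\ln\sum_ie^{\g\psi_i}$. This is the single multiplier in the second form of $(D_\g)$ used in \cite{NZ}. The normal forces of the two systems are
\[
v:=f(x,u)-\dot x,\qquad v_\g:=\sum_{i=1}^r\xi^i_\g\nabla\psi_i(x_\g).
\]
The set of multipliers of $(D)$ at time $t$ is
\[
\Lambda(t):=\Big\{\l\in\R^r_+:\ \l_i=0\text{ for }i\notin\I_{x(t)},\ \ \sum_{i=1}^r\l_i\nabla\psi_i(x(t))=v(t)\Big\}.
\]
Under the hypotheses below, it is a nonempty compact polytope for a.e.\ $t$. We define
\[
\Lambda^*(t):=\argmax_{\l\in\Lambda(t)}m(\l),\qquad \l^*(t):=\argmax_{\l\in\Lambda^*(t)}S(\l).
\]
The set $\Lambda^*(t)$ is a face of $\Lambda(t)$, and $\l^*(t)$ is a single point. Both depend measurably on $t$ by \cite[Theorem 14.37]{RW}. Our problem is to relate $\xi_\g$ to $\Lambda^*$ and $\l^*$ as $\g\to\infty$.

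\section{Hypotheses and Preparatory Results}\label{s3}

\subsection{Hypotheses}

The following are in force throughout.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $U$ is nonempty and compact. On $C\times U$, the map $f$ is continuous, bounded by $M$, and $M$-Lipschitz in its first argument.
\item The $\psi_i$ are $\mathcal C^{1,1}$ and $C$ is compact. For each $c\in C$, no nontrivial nonnegative combination of the vectors $\nabla\psi_i(c)$, $i\in\I_c$, vanishes.
\item There is $K_0$ such that, for all large $\g$,
\[
\|x_0^\g-x_0\|\le K_0\a_\g\quad\text{and}\quad\sum_{i=1}^r\g e^{\g\psi_i(x_0^\g)}\le K_0 .
\]
\end{enumerate}
The hypotheses of \cite{NZ} imply (H1) and (H2), and the initial points used there satisfy (H3) by \cite[Lemma 3.1 and Remark 3.1]{NZ}. Another admissible choice is $x_0^\g=x_0+\a_\g d$, where $\<\nabla\psi_i(x_0),d\>\le-2$ for $i\in\I_{x_0}$. It can be used to complete a family that is prescribed only along a sequence $(\g_k)_k$.

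It is well known that, under (H1) and (H2), $N_C(c)$ is the convex cone generated by the active gradients and $(D)$ has a unique solution, which is Lipschitz; see \cite{ET} and \cite[Theorem 2.2]{CZ}.

Let $\bar M_\psi$ bound the gradients $\nabla\psi_i$ on $C$, and let $2M_\psi$ be a Lipschitz constant for them on $\conv C$. Then
\begin{equation}\label{taylor}
|\psi_i(y)-\psi_i(z)-\<\nabla\psi_i(z),y-z\>|\le M_\psi\|y-z\|^2,\qquad y,z\in C.
\end{equation}
By (H2) and compactness, there are $\eta,\e_0>0$ such that, for $c\in C$ and $\l\in\R^r_+$,
\begin{equation}\label{pli}
\big[\l_i=0\text{ whenever }\psi_i(c)<-\e_0\big]\implies\Big\|\sum_i\l_i\nabla\psi_i(c)\Big\|\ge\eta\, m(\l).
\end{equation}
We set $K:=\max\{1,K_0,(M+1)/\eta\}$ and $\kappa:=M+2KM_\psi$.

\subsection{Preparatory Results}

The results of this subsection are variants of known ones; compare \cite[Propositions 4.1 and 4.2]{NZ} and, for $r=1$, \cite{ZNS}. We prove them in the form needed later.

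\begin{proposition}\label{p31}
There is $\g_*\ge e^2$ such that, for all $\g\ge\g_*$ and $u\in\U$, the solution $x_\g$ exists on $[0,T]$, stays in $C$, and satisfies $m(\xi_\g)\le K$. Moreover, for a.e.\ $t$, we have $\<v(t),\dot x(t)\>=0$ and $m(\l)\le K$ for all $\l\in\Lambda(t)$.
\end{proposition}

\begin{proof}
Take $\g_*>K$ so large that (H3) and $r(\eta+\bar M_\psi)\g e^{-\g\e_0}\le1$ hold for $\g\ge\g_*$. As long as $x_\g\in C$, inequality \eqref{pli} gives $\|v_\g\|\ge\eta\,m(\xi_\g)-1$. Also,
\begin{equation}\label{mdot}
\frac{d}{dt}m(\xi_\g)=\g\<v_\g,\dot x_\g\>\le\g\|v_\g\|\,(M-\|v_\g\|).
\end{equation}
The right side is nonpositive when $m(\xi_\g)\ge K$. Hence $m(\xi_\g)\le K$, and so $\psi_i(x_\g)\le\g^{-1}\ln(K/\g)<0$ for all $i$. Thus $x_\g$ never reaches the boundary of $C$.

Let $t\in(0,T)$ be a point of differentiability of $x$ at which $(D)$ holds. For $i\in\I_{x(t)}$, the function $\psi_i\circ x$ has a maximum at $t$, so $\<\nabla\psi_i(x(t)),\dot x(t)\>=0$. Therefore $\<v(t),\dot x(t)\>=0$ and $\|v(t)\|\le M$. By \eqref{pli}, $m\le M/\eta$ on $\Lambda(t)$.
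\end{proof}

From now on $\g\ge\g_*$. In particular, $\a_\g$ is decreasing in $\g$.

\begin{lemma}\label{l31}
Let $y,z\colon[0,T]\to C$ be absolutely continuous and let $u,u'\in\U$. Suppose that, at some time,
\[
\dot y=f(y,u')-\sum_i\xi_i\nabla\psi_i(y),\qquad \dot z=f(z,u)-\sum_i\zeta_i\nabla\psi_i(z),
\]
where $\xi,\zeta\in\R^r_+$ have mass at most $K$. Then, at that time,
\[
\frac12\frac{d}{dt}\|y-z\|^2\le\kappa\|y-z\|^2-\sum_i(\xi_i-\zeta_i)\big(\psi_i(y)-\psi_i(z)\big)+\|y-z\|\,\|f(z,u')-f(z,u)\|.
\]
\end{lemma}

\begin{proof}
By \eqref{taylor}, both $\<\nabla\psi_i(y),y-z\>$ and $\<\nabla\psi_i(z),y-z\>$ differ from $\psi_i(y)-\psi_i(z)$ by at most $M_\psi\|y-z\|^2$. Insert this in $\<\dot y-\dot z,y-z\>$ and use (H1).
\end{proof}

\begin{proposition}\label{p32}
The following assertions hold.
\begin{enumerate}[(i)]
\item If $x$ and $x_\g$ correspond to the same control, then for all $t\in[0,T]$,
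\begin{equation}\label{energy}
\frac{e^{-2\kappa t}}2\|x_\g(t)-x(t)\|^2\le\frac{K_0^2\a_\g^2}2+\int_0^te^{-2\kappa s}\Big[\a_\g\big(m(\xi_\g)-m(\l^*)\big)+\frac{S(\xi_\g)-S(\l^*)}\g\Big]ds .
\end{equation}
In particular, $\|x_\g-x\|_\infty=O(\sqrt{\a_\g})$.
\item Let $\g_k\to\infty$ and $u_k\to u$ in $L^1$. Let $x_k,\xi_k,v_k$ be associated with $(D_{\g_k})$ and $u_k$, and let $x,v$ be associated with $(D)$ and $u$. Then $x_k\to x$ uniformly and $v_k\to v$ in $L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\xi^i_\g\psi_i(x)\le0$ and $\l^*_i\psi_i(x)=0$. Together with \eqref{log} and \eqref{conc}, this gives
\begin{align*}
-\sum_i(\xi^i_\g-\l_i^*)\big(\psi_i(x_\g)-\psi_i(x)\big)&\le-\sum_i(\xi^i_\g-\l_i^*)\psi_i(x_\g)\\
&\le\a_\g\big(m(\xi_\g)-m(\l^*)\big)+\frac{S(\xi_\g)-S(\l^*)}{\g}.
\end{align*}
Now (i) follows from Lemma \ref{l31} by integration, since $m$ and $S$ are bounded on $\{\l\in\R^r_+:m(\l)\le K\}$.

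In (ii), the last term of Lemma \ref{l31} tends to zero in $L^1$, so the same argument shows that $x_k\to x$ uniformly. Hence $f(x_k,u_k)\to f(x,u)$ in $L^2$, and the bounded sequence $\dot x_k$ converges weakly to $\dot x$. By the identity in \eqref{mdot}, $|\int_0^T\<v_k,\dot x_k\>\,dt|\le K/\g_k$. Using $\<v,\dot x\>=0$, we get
\[
\|\dot x_k\|_2^2=\int_0^T\<f(x_k,u_k),\dot x_k\>\,dt+o(1)\longrightarrow\int_0^T\<f(x,u),\dot x\>\,dt=\|\dot x\|_2^2 .
\]
Thus $\dot x_k\to\dot x$, and therefore $v_k\to v$, strongly in $L^2$.
\end{proof}

\section{Key Results}\label{s4}

We first compare two penalized systems with the same control. For fixed $t$, put
\[
A_\g:=\int_0^te^{-2\kappa s}m(\xi_\g(s))\,ds,\qquad B_\g:=\int_0^te^{-2\kappa s}S(\xi_\g(s))\,ds .
\]
These numbers are bounded uniformly in $\g$, $t$ and $u$.

\begin{lemma}\label{l41}
For $\g_*\le\g<\g'$ we have
\[
\frac{e^{-2\kappa t}}2\|x_\g(t)-x_{\g'}(t)\|^2\le2K_0^2\a_\g^2+(\a_\g-\a_{\g'})(A_\g-A_{\g'})+\Big(\frac1\g-\frac1{\g'}\Big)(B_\g-B_{\g'}).
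\]
\end{lemma}

\begin{proof}
By \eqref{log}, the quantity $-\sum_i(\xi^i_\g-\xi^i_{\g'})(\psi_i(x_\g)-\psi_i(x_{\g'}))$ equals
\[
(\a_\g-\a_{\g'})\big(m(\xi_\g)-m(\xi_{\g'})\big)+\frac1\g\sum_i(\xi^i_{\g'}-\xi^i_\g)\ln\xi^i_\g+\frac1{\g'}\sum_i(\xi^i_\g-\xi^i_{\g'})\ln\xi^i_{\g'} .
\]
By \eqref{conc}, the last two terms add up to at most $(1/\g-1/\g')(S(\xi_\g)-S(\xi_{\g'}))$. Integrate the inequality of Lemma \ref{l31} with the weight $e^{-2\kappa s}$, and use $\|x_0^\g-x_0^{\g'}\|\le2K_0\a_\g$.
\end{proof}

The right side in Lemma \ref{l41} contains increments of bounded quantities. We can therefore sum it along a lacunary sequence. Fix $j_0$ with $2^{j_0}\ge\g_*$.

\begin{proposition}\label{p41}
There is $K_1$ such that, for every $u\in\U$ and every $t\in[0,T]$,
\begin{equation}\label{sum}
\sum_{j\ge j_0}\ \sup_{\g\in\Gamma_j}\ \frac{\g}{\ln\g}\,\|x_\g(t)-x(t)\|^2\le K_1 .
\end{equation}
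Consequently, the numbers $b_j:=\sup_{\g\in\Gamma_j}\|x_\g-x\|_2^2/\a_\g$ satisfy $\sum_{j\ge j_0}b_j\le K_1T$.
\end{proposition}

\begin{proof}
Choose one parameter in each block, and treat even and odd $j$ separately. It then suffices to bound $\sum_l\|x_{\beta_l}(t)-x(t)\|^2/\a_{\beta_l}$ uniformly over all sequences with $\beta_0\ge\g_*$ and $\beta_{l+1}\ge2\beta_l$. Write
\[
a_l:=\a_{\beta_l},\qquad d_l:=\|x_{\beta_l}(t)-x_{\beta_{l+1}}(t)\|,\qquad L_l:=\frac{a_l-a_{l+1}}{1/\beta_l-1/\beta_{l+1}} .
\]
Since $\ln\beta_l\ge2$, we have $a_{l+1}\le\a_{2\beta_l}\le\frac34a_l$. Thus $a_l/4\le a_l-a_{l+1}\le a_l$. The mean value theorem for $s\mapsto-s\ln s$ gives
\[
\ln\beta_l-1\le L_l\le\ln\beta_{l+1}-1 ,
\]
so that $1\le L_0\le L_1\le\cdots$. Dividing the inequality of Lemma \ref{l41} by $a_l-a_{l+1}$, we obtain
\[
\frac{e^{-2\kappa T}}2\,\frac{d_l^2}{a_l}\le8K_0^2a_l+(A_{\beta_l}-A_{\beta_{l+1}})+\frac{B_{\beta_l}-B_{\beta_{l+1}}}{L_l}.
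\]
Sum over $l=0,\dots,N$. The first terms contribute at most $32K_0^2a_0$. The second terms telescope and contribute at most $KT$. As $1/L_l$ is nonincreasing, summation by parts bounds the contribution of the third terms by $2\sup_\g|B_\g|$. Hence $\sum_ld_l^2/a_l$ is bounded by a constant that does not depend on $u$, $t$ or $(\beta_l)_l$.

Since $x_{\beta_l}(t)\to x(t)$, the triangle inequality gives
\[
\frac{\|x_{\beta_l}(t)-x(t)\|}{\sqrt{a_l}}\le\sum_{q\ge0}\Big(\frac34\Big)^{q/2}\frac{d_{l+q}}{\sqrt{a_{l+q}}} .
\]
Minkowski's inequality in $\ell^2$ now yields \eqref{sum}. For the last assertion, fix one parameter in each block, integrate in $t$, and take the supremum over these choices.
\end{proof}

The next result converts estimates on the trajectories into a selection of the multiplier.

\begin{proposition}\label{p42}
In the setting of Proposition \ref{p32}(ii), let $\Lambda^*$ and $\l^*$ correspond to $u$.
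\begin{enumerate}[(i)]
\item If $\|x_k-x\|_2^2=o(\a_{\g_k})$, then $\dist(\xi_k(\cdot),\Lambda^*(\cdot))\to0$ in $L^p$.
\item If $\g_k\|x_k-x\|_2^2\to0$, then $\xi_k\to\l^*$ in $L^p$.
\item If the constant rank condition holds at $x(t)$ for a.e.\ $t$, then $\xi_k\to\l^*$ in $L^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to show that every subsequence has a further subsequence with the stated property. We may thus assume that $v_k(t)\to v(t)$ for a.e.\ $t$, and that the hypothesis of (i) or (ii) holds pointwise a.e. The $\xi_k$ are uniformly bounded. By dominated convergence, it is enough to show, for a.e.\ $t$, that every cluster point $\xi$ of $(\xi_k(t))_k$ lies in $\Lambda^*(t)$ in case (i), and equals $\l^*(t)$ in the other cases.

Fix such a $t$ and omit it from the notation, so that $x_k$ and $x$ are now points of $C$. Pass to a subsequence with $\xi_k\to\xi$. If $i\notin\I_x$, then $\xi_k^i\to0$. As $v_k\to v$, we get $\xi\in\Lambda$. Hence $w:=\l^*-\xi$ is supported in $\I_x$ and satisfies
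\[
\sum_iw_i\nabla\psi_i(x)=0,\qquad m(w)\ge0 .
\]
Let $Z:=\{i:\xi_i=0<\l_i^*\}$, and put
\[
P_k:=-\sum_{i\in Z}w_i\ln\xi^i_k,\qquad Q:=\sum_{i:\,\xi_i>0}w_i\ln\xi_i,\qquad R_k:=\g_k\sum_iw_i\psi_i(x_k).
\]
Then $P_k\to+\infty$ if $Z\ne\emptyset$, and $P_k=0$ otherwise. Multiplying \eqref{log} by $\g_kw_i$ and summing over $i$ gives
\begin{equation}\label{balance}
m(w)\ln\g_k+P_k+R_k=Q+o(1).
\end{equation}
Moreover, $|R_k|\le M_\psi\g_k\|x_k-x\|^2\sum_i|w_i|$ by \eqref{taylor}.

In case (i), $R_k=o(\ln\g_k)$. Then \eqref{balance} forces $m(w)=0$, that is, $\xi\in\Lambda^*$.

For the other two cases we claim that
\begin{equation}\label{small}
R_k=o(1+P_k).
\end{equation}
Granting this, \eqref{balance} forces $m(w)=0$, $Z=\emptyset$ and $Q=0$. Then $\xi\in\Lambda^*$, and \eqref{conc} gives $S(\xi)\ge S(\l^*)$. Hence $\xi=\l^*$.

In case (ii), \eqref{small} holds because $R_k\to0$. In case (iii), assume $w\ne0$, let $J$ be its support, and put $h:=\sum_{i\in J}w_i\psi_i$. Choose $J_0\subset J$ so that $\{\nabla\psi_i(x)\}_{i\in J_0}$ is a basis of the span of $\{\nabla\psi_i(x)\}_{i\in J}$. Complete $(\psi_i)_{i\in J_0}$ by affine functions to a $\mathcal C^{1,1}$ chart centered at $x$. By constant rank, $\nabla h$ lies in the span of $\{\nabla\psi_i\}_{i\in J_0}$ near $x$. In this chart, $h$ is therefore a $\mathcal C^{1,1}$ function of the coordinates $(\psi_i)_{i\in J_0}$ alone. It vanishes at the origin together with its gradient, so
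\[
R_k=O\Big(\sum_{i\in J}\g_k\psi_i(x_k)^2\Big).
\]
For $i\in J$, we have $(\ln\xi^i_k)/\g_k=\psi_i(x_k)+\a_{\g_k}\to0$. Hence
\[
\g_k\psi_i(x_k)^2\le\frac{2(\ln\g_k)^2}{\g_k}+\frac{2(\ln\xi^i_k)^2}{\g_k}=o\big(1+|\ln\xi_k^i|\big).
\]
If $\xi_i>0$, then $\ln\xi^i_k$ is bounded. Otherwise $i\in Z$, and $|\ln\xi^i_k|\le P_k/w_i$ for large $k$. This proves \eqref{small}.
\end{proof}

\section{The Selected Multiplier}\label{s5}

We can now answer the question of Section \ref{s2}.

\begin{theorem}\label{th1}
Assume (H1)--(H3), and fix $u\in\U$.
\begin{enumerate}[(i)]
\item As $\g\to\infty$, we have $\dist(\xi_\g(\cdot),\Lambda^*(\cdot))\to0$ in $L^p$. In particular,
\[
\g e^{\g\psi_\g(x_\g(\cdot))}\longrightarrow\max_{\l\in\Lambda(\cdot)}\sum_{i=1}^r\l_i\quad\text{in }L^p .
\]
\item There is a thin set $E$ such that, as $\g\to\infty$ with $\g\notin\Gamma_E$,
\[
\xi_\g\longrightarrow\l^*\ \text{ in }L^p\qquad\text{and}\qquad\|x_\g-x\|_2=o(\g^{-1/2}).
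\]
\end{enumerate}
Conversely:
\begin{enumerate}[(i),start=3]
\item Let $E$ be any infinite thin set. There are data with $n=3$, $r=2$, strongly convex functions $\psi_1,\psi_2\in\mathcal C^\infty$, and a linear $f$ independent of the control, with the following property. On an interval $I$ of positive length, $\l^*\equiv(\frac12,\frac12)$, whereas
\[
\xi_\g\longrightarrow(1,0)\ \text{ in }L^p(I)\qquad\text{as }\g\to\infty\text{ with }\g\in\Gamma_E,
\]
for every choice of initial points satisfying (H3).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b_j$ be as in Proposition \ref{p41}. Since $b_j\to0$, assertion (i) follows from Proposition \ref{p42}(i).

Since $\sum b_j<\infty$, there are positive numbers $\e_j\to0$ with $\sum b_j/\e_j<\infty$. Put $E:=\{j\ge j_0:jb_j>\e_j\}$. Then $\sum_{j\in E}1/j\le\sum b_j/\e_j$, so $E$ is thin. For $j\ge j_0$ outside $E$ and $\g\in\Gamma_j$,
\[
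\g\|x_\g-x\|_2^2\le b_j\ln\g\le(j+1)b_j\le2\e_j .
\]
Thus (ii) follows from Proposition \ref{p42}(ii). Assertion (iii) is proved in Subsection \ref{s62}.
\end{proof}

In two natural situations the exceptional set is not needed. Recall that a bounded map on $[0,T]$ is \emph{subanalytic} if its graph is a subanalytic set. This is the case if $[0,T]$ splits into finitely many intervals, on each of which the map agrees with one that is analytic near the closed interval.

\begin{theorem}\label{th2}
Assume (H1)--(H3), and fix $u\in\U$. Then $\xi_\g\to\l^*$ in $L^p$ as $\g\to\infty$ in each of the following cases.
\begin{enumerate}[(a)]
\item The constant rank condition holds at $x(t)$ for a.e.\ $t$. In this case $(D_\g)$ may be driven by any controls $u_\g\to u$ in $L^1$.
\item The $\psi_i$ are real analytic, $x$ is subanalytic, and $v$ agrees a.e.\ with a bounded subanalytic map.
\end{enumerate}
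\end{theorem}

\begin{proof}
Case (a) is Proposition \ref{p42}(iii). In case (b), by Proposition \ref{p42}(ii), it suffices to show that $\g\|x_\g-x\|_\infty^2\to0$. On $\Lambda^*(t)$ we have $S\le S(\l^*(t))$. Hence Theorem \ref{th1}(i) shows that the positive part of $S(\xi_\g)-S(\l^*)$ tends to zero in $L^1$. In view of \eqref{energy}, it remains to prove that
\begin{equation}\label{goal}
\sup_{t\in[0,T]}\int_0^te^{-2\kappa s}\big(m(\xi_\g)-m(\l^*)\big)\,ds=o(1/\ln\g).
\end{equation}

By linear programming duality, for a.e.\ $t$ there is $d(t)\in\R^n$ that minimizes $\<d,v(t)\>$ subject to $\<d,\nabla\psi_i(x(t))\>\ge1$ for $i\in\I_{x(t)}$, and the minimum equals $m(\l^*(t))$. We use three standard properties of globally subanalytic sets and maps \cite{vdDM}: definable choice, piecewise $\mathcal C^1$ regularity in one variable, and polynomial boundedness. They provide a choice of $d$, a finite set $F\supset\{0,T\}$, and $q\ge1$ with the following properties.
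\begin{itemize}
\item On each component of $[0,T]\setminus F$, the map $d$ is $\mathcal C^1$ and $\I_{x(t)}$ is constant.
\item For small $\delta>0$, on $G_\delta:=\{t\in[0,T]:\dist(t,F)\ge\delta\}$ we have $\|d\|+\|\dot d\|\le\delta^{-q}$, and $\psi_i(x(t))\le-\delta^q$ for $i\notin\I_{x(t)}$.
\end{itemize}

Take $\delta:=(\ln\g)^{-2}$ with $\g$ large, and recall that $\|x_\g-x\|_\infty=O(\sqrt{\a_\g})$. On $G_\delta$, the inactive indices satisfy $\xi^i_\g\le\g e^{-\g\delta^q/2}\le\sqrt{\a_\g}$. Therefore, a.e.\ on $G_\delta$,
\[
m(\xi_\g)-m(\l^*)\le\<d,v_\g-v\>+O(\delta^{-q}\sqrt{\a_\g})=-\<d,\dot x_\g-\dot x\>+O(\delta^{-q}\sqrt{\a_\g}).
\]
The set $G_\delta\cap[0,t]$ consists of at most $|F|$ intervals. Integrating by parts on each of them, we bound its contribution to \eqref{goal} from above by $O(\delta^{-q}\sqrt{\a_\g})$. The rest of $[0,t]$ contributes $O(\delta)$. Both bounds are $o(1/\ln\g)$.
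\end{proof}

Theorem \ref{th1} tells exactly which sequences of penalty parameters are able to detect $\l^*$. It also shows how to recover $\l^*$ from the arithmetic progression used in \cite[Algorithm 1]{NZ}.

\begin{corollary}\label{cor}
Let $\g_k\to\infty$, with $\g_k\ge\g_*$, and let the control be fixed.
\begin{enumerate}[(i)]
\item The function $\l^*$ is an $L^p$-cluster point of $(\xi_{\g_k})_k$ for all data satisfying (H1)--(H3) if and only if the set $J:=\{\lfloor\log_2\g_k\rfloor:k\in\N\}$ is not thin.
\item If $\g_k=\g_0+k\delta$ with $\delta>0$, then, for all such data,
\[
\frac1{\ln k}\sum_{l=1}^k\frac{\xi_{\g_l}}{l}\longrightarrow\l^*\quad\text{in }L^p .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E$ be given by Theorem \ref{th1}(ii). If $J$ is not thin, then $J\setminus E$ is infinite, and this gives a subsequence converging to $\l^*$. If $J$ is thin, apply Theorem \ref{th1}(iii) to $J$. This proves (i).

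For (ii), the sum of $1/l$ over the indices with $\g_l\in\Gamma_j$ is bounded independently of $j$. By Kronecker's lemma, a thin set has natural density zero. As $\log_2\g_k=O(\ln k)$, the sum of $1/l$ over the indices $l\le k$ with $\g_l\in\Gamma_E$ is $o(\ln k)$. The $\xi_{\g_l}$ are uniformly bounded, and they converge to $\l^*$ along the remaining indices.
\end{proof}

For instance, $\g_k=10^k$ satisfies the condition in (i), while $\g_k=2^{k^2}$ does not.

\begin{remark}
In \cite[Algorithm 1]{NZ} the control changes with $k$, but it stays in the compact set of piecewise constant controls on a fixed grid. If the constant rank condition holds on $C$, Theorem \ref{th2}(a) therefore identifies the limit of the computed multipliers along every subsequence on which the controls converge. Without that condition, the multipliers can fail to converge even when $U$ is a single point. Indeed, an arithmetic progression meets every block $\Gamma_j$ with $j$ large, so both (ii) and (iii) of Theorem \ref{th1} apply to infinitely many of its terms.
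\end{remark}

\section{Examples}\label{s6}

\subsection{A redundant constraint}

The example of \cite[Section 6]{NZ} has $\psi_{1,2}(y)=(y_1\mp4)^2+y_2^2+y_3^2-25$. Its optimal trajectory is $x(t)=(0,3\sin t,3\cos t)$, with normal force $v=4x$. For $s>0$, add the constraint
\[
\psi_3(y):=s(\|y\|^2-9)=\tfrac s2\big(\psi_1(y)+\psi_2(y)\big).
\]
Neither $C$ nor $(D)$ changes, and (H2) still holds. Near the trajectory, the three gradients are pairwise independent and span a plane, so the constant rank condition holds. We have
\[
\Lambda(t)=\big\{\big(\mu,\mu,2(1-\mu)/s\big):0\le\mu\le1\big\}.
\]
By Theorem \ref{th2}(a),
\[
\xi_\g\longrightarrow\begin{cases}(1,1,0)&\text{if }s>1,\\ (\frac23,\frac23,\frac23)&\text{if }s=1,\\ (0,0,2/s)&\text{if }s<1.\end{cases}
\]
Thus the selected multiplier is discontinuous in the scaling of the constraints. For $s<1$, the method assigns the whole load to the redundant constraint.

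\subsection{Every thin set is exceptional}\label{s62}

Let $n=3$, $T=\pi/2$, $x_0=(1,0,0)$, $U=\{0\}$, and
\[
f(y):=(y_1-y_2,\ y_1+y_2,\ 0),\qquad\rho(y):=\tfrac12(\|y\|^2-1),\qquad I:=[\pi/3,\pi/2].
\]
In the construction below, the sweeping trajectory runs along the equator of the unit sphere. It first passes a sequence of shallow edges, the $j$-th of which pushes $x_\g$ off the equator when $\g\in\Gamma_j$. On the interval $I$, this displacement decides how the load is shared.

\begin{proposition}\label{p61}
Let $(\tau_j)_{j\ge1}$ be summable, with $\tau_j\ge j^{-2}$. There are strongly convex functions $\psi_1,\psi_2\in\mathcal C^\infty(\R^3)$ satisfying (H2) such that $\l^*\equiv(\frac12,\frac12)$ on $I$ and the following holds. For every choice of initial points satisfying (H3), there is $c>0$ such that, for all large $j$, all $\g\in\Gamma_j$ and all $t\in I$,
\begin{equation}\label{lower}
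\|x_\g(t)-x(t)\|^2\ge c\,\tau_j\a_\g\qquad\text{and}\qquad\xi^2_\g(t)\le e^{-cj\tau_j}\xi^1_\g(t).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the data.} Choose $j_1\ge2$ with $5\sum_{j\ge j_1}\tau_j\le\frac12$. For $j\ge j_1$, put
\[
z_j:=5\sum_{j_1\le l<j}\tau_l,\qquad\theta_j:=\sqrt{\a_{2^j}/\tau_j}.
\]
Take $\mathcal C^\infty$ functions $\omega,b\colon\R\to[0,1]$ and $\chi\colon\R^3\to[0,1]$ such that
\begin{itemize}
\item $\omega=1$ on $[1,4]$, and $\omega$ is supported in $(0,5)$;
\item $b=1$ on $(-\infty,\frac12]$, and $b=0$ on $[\frac23,\infty)$;
\item $\chi=1$ on $2\bar B$, and $\chi$ has compact support.
\end{itemize}
Define
\[
a(z):=\sum_{j\ge j_1}\theta_j\,\omega\Big(\frac{z-z_j}{\tau_j}\Big).
\]
The terms have disjoint supports in $[0,\frac12]$. The function $a$ is $\mathcal C^\infty$, because $\theta_j\tau_j^{-q}\le j^{2q+2}2^{-j/2}$ is summable for every $q\ge0$. Set
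\[
\psi_1(y):=\rho(y)+\tfrac12y_3^2-\e\chi(y)a(y_2)y_3,\qquad\psi_2(y):=\big(1+\e\chi(y)b(y_2)\big)\rho(y).
\]
Fix $\e\in(0,1]$ so small that both functions are strongly convex and $\|\nabla\psi_i\|\le3$ on $\bar B$.

We have $C\subset\{\psi_2\le0\}=\bar B$. If $\psi_i(y)=0$, convexity gives $\<\nabla\psi_i(y),y\>\ge-\psi_i(0)\ge\frac12$. Thus (H2) holds, and so do the stronger hypotheses on the constraints made in \cite{NZ}.

Both constraints are active along $x(t):=(\cos t,\sin t,0)$. Moreover, $f(x)-\dot x=x$ is a positive multiple of $\nabla\psi_2(x)$. Hence $x$ solves $(D)$. Near $x(I)$ we have $a(y_2)=b(y_2)=0$, so $\nabla\psi_1(x)=\nabla\psi_2(x)=x$ on $I$. There, $\Lambda=\Lambda^*=\{\l\in\R^2_+:\l_1+\l_2=1\}$ and $\l^*=(\frac12,\frac12)$.

\emph{Step 2: the third coordinate.} Let $\g\in\Gamma_j$ with $j$ large, and write $x_\g=(y_1,y_2,y_3)$. All $o$-terms below refer to $j\to\infty$ and are uniform in $\g\in\Gamma_j$. Note that
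\begin{equation}\label{scales}
\a_\g\le\a_{2^j}\le2\a_\g,\qquad\|x_\g-x\|_\infty=O(\sqrt{\a_\g})=o(\tau_j).
\end{equation}
The third equation of $(D_\g)$ reads
\[
\dot y_3=\e a(y_2)\xi^1_\g-\nu(t)y_3,\qquad\nu:=2\xi^1_\g+(1+\e b(y_2))\xi^2_\g\in[0,2K].
\]
Put $Y:=\int_0^{\pi/6}a(y_2)\xi^1_\g\,dt$. Since $a\ge0$ and $|y_3(0)|\le K_0\a_\g$, variation of constants gives
\begin{equation}\label{y3}
y_3\le Y+K_0\a_\g\ \text{ on }[0,\pi/6],\qquad y_3\ge\e e^{-\pi K}Y-K_0\a_\g\ \text{ on }I.
\end{equation}

\emph{Step 3: we have $Y\ge\frac18\sqrt{\tau_j\a_\g}$.} Suppose not. The interval
\[
I_j:=\{t\in[0,\pi/6]:z_j+2\tau_j\le\sin t\le z_j+3\tau_j\}
\]
has length $|I_j|\ge\tau_j$. By \eqref{scales}, on $I_j$ we have $a(y_2)=\theta_j$ and $b(y_2)=1$. By \eqref{y3}, we also have $y_3\le\frac16\sqrt{\tau_j\a_\g}$ there. Hence
\[
\g\theta_jy_3\le\tfrac16\g\sqrt{\a_{2^j}\a_\g}\le\tfrac14\ln\g\quad\text{on }I_j .
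\]
From $\xi^1_\g\le K$ we deduce that $\g\rho(x_\g)\le\ln K-(1-\frac\e4)\ln\g$ on $I_j$. Therefore
\[
\ln\xi^2_\g=\ln\g+(1+\e)\g\rho(x_\g)\le2\ln K-\tfrac\e2\ln\g\quad\text{on }I_j,
\]
so that $\xi^2_\g=o(1)$ on $I_j$. On the other hand,
\[
\frac d{dt}\rho(x_\g)=y_1^2+y_2^2-\<x_\g,v_\g\>\ge\tfrac12-3(\xi^1_\g+\xi^2_\g),
\]
and $\rho(x_\g)=o(\tau_j)$ by \eqref{scales}. Integrating over $I_j$, we find
\[
\int_{I_j}\xi^1_\g\,dt\ge\big(\tfrac16-o(1)\big)|I_j|\ge\tfrac18\tau_j .
\]
Thus $Y\ge\frac18\theta_j\tau_j\ge\frac18\sqrt{\tau_j\a_\g}$, which is a contradiction.

\emph{Step 4: conclusion.} By Step 3 and \eqref{y3}, there is $c'>0$ with $y_3^2\ge c'\tau_j\a_\g$ on $I$. This gives the first inequality in \eqref{lower}. On $I$ we have $\psi_1(x_\g)-\psi_2(x_\g)=\frac12y_3^2$, and so
\[
\xi^2_\g/\xi^1_\g=e^{-\g y_3^2/2}\le e^{-c'\tau_j(\ln\g)/2}.
\]
As $\ln\g\ge j\ln2$, the second inequality follows after decreasing the constant.
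\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(iii)]
Since $E$ is thin, there are positive numbers $h_j\to\infty$ with $\sum_{j\in E}h_j/j<\infty$. Apply Proposition \ref{p61} with $\tau_j:=j^{-2}+h_j/j$ for $j\in E$, and $\tau_j:=j^{-2}$ otherwise. Then $j\tau_j\to\infty$ along $E$. By \eqref{lower}, $\xi^2_\g\to0$ uniformly on $I$ as $\g\to\infty$ in $\Gamma_E$. By Theorem \ref{th1}(i), $\xi^1_\g+\xi^2_\g\to1$ in $L^p(I)$.
\end{proof}

\begin{remark}
The same example shows that two further statements are sharp.

First, nothing beyond summability can be asserted about the terms in \eqref{sum}. Given any nonnegative summable sequence $(s_j)_j$, choose $(\tau_j)_j$ with $s_j=o(\tau_j)$. By \eqref{lower}, the $j$-th term of \eqref{sum} at $t=T$ eventually exceeds $s_j$.

Second, the logarithmic means in Corollary \ref{cor}(ii) cannot be replaced by arithmetic means. In the example for an infinite thin set $E$, we have $\xi^1_\g\ge\xi^2_\g$ on $I$ for all large $\g$. When $\g_k$ is the last term of the progression in $\Gamma_j$, $j\in E$, asymptotically half of $\g_1,\dots,\g_k$ lie in $\Gamma_j$. Along these $k$, the arithmetic means of $\int_I(\xi^1_{\g_l}-\xi^2_{\g_l})\,dt$ have lower limit at least $|I|/2$, whereas $\l_1^*-\l_2^*=0$ on $I$.
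\end{remark}

\section{Conclusions}

Although the multipliers of a sweeping process with a nonsmooth sweeping set need not be unique, exponential penalization singles out one of them. It maximizes the total mass, and then the entropy. For a fixed control, the first rule holds for all penalty parameters. The second holds outside a thin set of dyadic blocks, and every thin set can occur. Both rules follow from the summable estimate \eqref{sum}, which also removes the logarithm from the known error bound, in the $L^2$ norm, outside a thin set of blocks.

Two questions remain. We have treated controls that vary with $\g$ only under the constant rank condition. We also do not know whether \eqref{sum} remains true when the supremum over $t$ is taken inside the sum.

\end{document}
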